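# Exact Bayes Convergence Rates and Generic Hyper-Efficiency in a Class of Smooth Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study models $X=g(\theta,Z)$ in which $g$ is smooth and $Z$ has a smooth positive density on a closed manifold whose dimension exceeds that of $X$ by $q\ge 0$. We assume that $X$ has dimension at least two or that $\theta$ is scalar. For an open dense set of maps $g$, and uniformly near a given interior parameter value, we show that 1) for Euclidean data the posterior converges at exactly the rate $n^{-2}$, $n^{-1}$, $n^{-2/3}$, $(n\log n)^{-1/2}$ or $n^{-1/2}$, according as $q$ is $0$, $1$, $2$, $3$ or at least $4$, and this rate is minimax, and 2) a parallel classification, complete for data of dimension at most five, holds on compact sample spaces, where the rate $n^{-2}$ can occur with full support. Under one further generic condition, we identify the limiting posterior at the rates $n^{-2}$, $n^{-1}$ and $n^{-2/3}$.

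## 1 Introduction

Parametric inference is usually expected to converge at rate $n^{-1/2}$, and the familiar exceptions have a singularity written into the density by hand. Nordman, Vardeman, and Bingham (2009) considered circular location families with a pole $|x-\mu|^{-\alpha}$, and gave evidence that the posterior is "hyper-efficient," converging at rate $n^{-1/(1-\alpha)}$ at every parameter value. They suspected that such behavior is neither rare nor pathological, and left its extent open.

Here we determine its extent in a large class of models built entirely from smooth ingredients, those in which an observation is a smooth function of the parameter and of a latent variable on a closed manifold. Such a function typically folds the latent space over itself. The folds produce singularities in the density, as they produce caustics in optics, and small changes to the model cannot remove them. For generic models, with the restrictions on dimensions given in Theorem 1, we find that just six rates occur. With Euclidean data, the rate $n^{-1/2}$ requires at least four more latent than observed dimensions.

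The passage from Hellinger estimates to Bayes asymptotics is due to Le Cam (1986) and Ibragimov and Has'minskii (1981). Rates for prescribed one-dimensional singularities are classical; see Chapters V and VI of the latter book, Woodroofe (1972), and Smith (1985). Ghosal and Samanta (1995) and Chernozhukov and Hong (2004) treat multiparameter problems with singularities of a given form. Van Hove (1953) observed that topology forces singularities in an image measure, and Kim (2010) proposed using such singularities to measure particle masses. Glazer, Hendel, and Sodin (2022) study the integrability of image densities under analytic maps, and Labouriau (2026) applies transversality to statistical models. We know of no earlier determination of the generic rates.

The main difficulty is that generic maps have singularities worse than folds, and in high dimensions there is no finite list of them (Golubitsky and Guillemin, 1973, Chapter VI). For some purposes the worse singularities dominate (Berry, 1977). We show that in the cases classified below they do not affect the statistical rate, using estimates that require no normal forms for them.

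## 2 A Class of Smooth Latent Variable Models and the Associated One-Sample Problem

Let $M$ be a compact connected Riemannian $m$-manifold without boundary, and let $Z$ have a law $\nu$ on $M$ with smooth positive density $\rho$. The sample space $\mathcal X$ is a connected Riemannian $k$-manifold without boundary, such as $\mathbb R^k$, the circle, or the rotation group $SO(3)$. We assume $k\geq 1$ and
$$q=m-k\ge 0 .$$
Let $\Theta\subset\mathbb R^d$ be a closed ball. A model is a map $g\in C^\infty(\Theta\times M,\mathcal X)$, and $P_\theta$ is the law of $g_\theta(Z)=g(\theta,Z)$. The words "open" and "dense" refer to the $C^\infty$ topology.

A point $z$ is *critical* for $g_\theta$ if $Dg_\theta(z)$ has rank less than $k$. Write $\sigma_\theta(z)$ for the least of the $k$ singular values of $Dg_\theta(z)$, and $J_\theta(z)$ for their product. By the coarea formula, the absolutely continuous part of $P_\theta$ has density
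$$p_\theta(x)=\int_{g_\theta^{-1}(x)}\frac{\rho}{J_\theta}\,d\mathcal H^q \tag{1}$$
at regular values $x$, where $\mathcal H^q$ is Hausdorff measure. There is no singular part when the critical set is null, as it will be near the true parameter.

For iid observations, put $L_n(\theta)=\prod_{i\le n}p_\theta(X_i)$. Given a continuous positive prior density $\pi$, the posterior $\Pi_n$ has density proportional to $\pi L_n$.

We fix an interior point $\theta_0$ and write $f=g_{\theta_0}$. Near a critical point $z_0$ of rank $k-1$, there are coordinates $(y,w)\in\mathbb R^{k-1}\times\mathbb R^{q+1}$ on $M$ and $(y,s)$ on $\mathcal X$ in which $f(y,w)=(y,S(y,w))$. The *Hessian* at $z_0$ means $\nabla_w^2S$. The point is a *fold* if its Hessian is nonsingular. We call a fold

- *definite* if its Hessian is definite,
- *simple* if no other critical point has the same image, and
- *exposed* if no other point of $M$ has the same image.

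An exposed fold is both definite and simple.

At a fold, the Morse lemma with parameters gives $\theta$-dependent coordinates on $M$ in which
$$g_\theta(y,w)=\big(y,\ \tau(\theta,y)+Q(w)\big), \tag{2}$$
with $Q$ a nonsingular quadratic form. The *velocity* of the fold is $v=\nabla_\theta\tau(\theta_0,y)$.

Near the image of a simple fold, $p_\theta$ is the contribution of (2) plus a smooth background $b$ from the rest of $M$. If the fold is also definite, we may take $Q=|w|^2$, and polar coordinates give
$$p_\theta(y,s)=b(\theta,y,s)+A(\theta,y,t)\,t_+^{(q-1)/2},\qquad t=s-\tau(\theta,y). \tag{3}$$
Here $t_+^\gamma=t^\gamma I[t>0]$. The factor $A$ is positive, and it is smooth because a smooth even function of $\sqrt t$ is a smooth function of $t$. Locally, $b$ vanishes if the fold is exposed and is positive otherwise.

For finite measures, write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over sums of pairs of measures, and it does not increase under Markov kernels. The letters $c,C$ denote positive constants that may depend on the model and prior. We put $\delta=|\theta'-\theta|$ and shrink neighborhoods of $\theta_0$ as needed.

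## 3 Convergence Rates for Generic Members of the Class

By (3), a definite fold puts mass of order $\delta^{(q+1)/2}$ within distance $\delta$ of its image. This suggests the rate $n^{-2/(q+1)}$ for small $q$, unless the background hides the fold. Table 1 gives the precise outcome.

Table 1: Generic Hellinger moduli and convergence rates (in rows 1–8, $f$ has a critical point)

| Row | $q$ | The map $f$ | $\phi(\delta)$ | $r_n$ |
|---|---|---|---|---|
| 1 | $0$ | is unrestricted | $\delta^{1/2}$ | $n^{-2}$ |
| 2 | $1$ | has a definite fold | $\delta$ | $n^{-1}$ |
| 3 | $1$ | has no definite fold | $\delta/\log(1/\delta)$ | $n^{-1}\log n$ |
| 4 | $2$ | is not onto | $\delta^{3/2}$ | $n^{-2/3}$ |
| 5 | $2$ | is onto | $\delta^2\log(1/\delta)$ | $(n\log n)^{-1/2}$ |
| 6 | $3$ | is not onto | $\delta^2\log(1/\delta)$ | $(n\log n)^{-1/2}$ |
| 7 | $3$ | is onto | $\delta^2$ | $n^{-1/2}$ |
| 8 | $\ge4$ | is unrestricted | $\delta^2$ | $n^{-1/2}$ |
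| 9 | any | has no critical point | $\delta^2$ | $n^{-1/2}$ |

**Theorem 1** *Suppose that $k\ge2$ or $d=1$. There is an open dense set $\mathcal G\subset C^\infty(\Theta\times M,\mathcal X)$ of identifiable models with the following property. Let $g\in\mathcal G$, and read $\phi$ and $r_n$ from Table 1. In rows 5 and 7, assume also that $k\le q+3$ or that every point of $\mathcal X$ has a non-critical preimage under $f$. Then there is a ball $B$ about $\theta_0$ such that:*

*(a) $h^2(P_\theta,P_{\theta'})\asymp\phi(|\theta'-\theta|)$ for $\theta,\theta'\in B$.*

*(b) For all large $n$ and all $R\ge1$,*
$$\sup_{\theta\in B}E_\theta\,\Pi_n(|\theta'-\theta|>Rr_n)\le Ce^{-c\sqrt R},$$
*whereas*
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\ \sup_{\theta\in B}E_\theta\,\Pi_n(|\theta'-\theta|\le\epsilon r_n)=0 .$$

*(c) The minimax mean squared error over $B$ is of order $r_n^2$, and the posterior mean attains this order.*

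*If $\mathcal X$ is not compact, only rows 1, 2, 4, 6 and 8 occur, so the rate depends on $q$ alone.*

All six rates occur. Euclidean data supply five of them. Row 3 arises, for instance, from a circle-valued function on a surface of genus two whose only critical points are two saddles.

The proof occupies the rest of this section. We first construct $\mathcal G$, then prove the upper and lower bounds in (a), and finally deduce (b) and (c).

**Lemma 1** *If $k\ge2$ or $d=1$, the following conditions hold on an open dense set $\mathcal G$.*

*(G1) In local coordinates, $0$ is a regular value of $F(z,\xi)=Df(z)^\top\xi$, where $\xi\in\mathbb R^k\setminus\{0\}$.*

*(G2) For some smooth $\psi:\mathcal X\to\mathbb R$, the map $T_g(\theta)=(E_\theta\psi(X)^j)_{1\le j\le 2d+1}$ is an embedding.*

*(G3) In row 3, no map near $f$ has a critical point of rank $k-1$ with semidefinite Hessian. In rows 5 and 7, if $k\le q+3$, every point of $\mathcal X$ has a non-critical preimage.*

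*(G4) In rows 1–6, $f$ has $d$ simple folds with linearly independent velocities. They are definite in row 2 and exposed in rows 4 and 6.*

**Proof.** Small perturbations of $f$ extend to small perturbations of $g$, so we may perturb either.

*Condition (G1).* This says that a section of a vector bundle is transverse to the zero section, so it does not depend on coordinates. It is open by compactness. In a chart, adding a linear map $Lz$ to $f$ adds $L^\top\xi$ to $F$, which is a submersion in $L$. By Sard's theorem, almost every $L$ gives (G1) there. Cutoffs and a finite cover give density.

*Condition (G2).* Openness is clear. Let $\psi$ be a Morse function, and fix distinct points $z_1,\dots,z_{d+2}\in M$. Equality of all the numbers $\psi(g_\theta(z_i))$ is a condition of codimension at least $d+1$. After a perturbation, therefore, $\psi\circ g_\theta$ is nonconstant for every $\theta$.

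The function $\psi\circ g_\theta$ then takes an interval of values, so the Gram matrix $E_\theta\langle\nabla\psi^i,\nabla\psi^j\rangle$ is invertible. This matrix is the derivative of $T_g(\theta)$ at $a=0$ when $g_\theta$ is composed with the time-one flow of $\sum_j a_j\nabla\psi^j$. By the inverse function theorem, every map close to $T_g$ equals $T_{g'}$ for some $g'$ close to $g$. Embeddings of $\Theta$ in $\mathbb R^{2d+1}$ are dense, so (G2) is dense.

*Condition (G3).* A small change of the 2-jet turns any critical point into a fold. Thus the maps with a fold and the maps without critical points form two open sets with dense union.

For $q=1$, divide the first set into the open set $\mathcal D$ of maps with a definite fold and the part outside $\overline{\mathcal D}$, discarding the boundary. A map with a semidefinite critical point of rank $k-1$ lies in $\overline{\mathcal D}$, since we can add $\pm\epsilon|w|^2$ to $S$ locally. This gives (G3) in row 3.

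For $q=2,3$, divide in the same way using the open set $\mathcal N$ of maps that are not onto. Suppose $k\le q+3$. Rank at most $k-2$ has codimension $2(q+2)>m$. Also, $(k+1)$-tuples of distinct critical points with a common image have expected dimension $(k+1)(k-1)-k^2=-1$. By the multijet transversality theorem (Golubitsky and Guillemin, 1973, Chapter II), a dense set of maps has neither feature.

Take such an $f\notin\overline{\mathcal N}$, and suppose that $x_0$ has only critical preimages. There are finitely many. At each one, in coordinates centered at $x_0$, the function $S(0,\cdot)$ has an isolated zero. It therefore has constant sign on a punctured ball in $\mathbb R^{q+1}$. Adding a small bump of that sign removes the preimage. Doing this at every preimage shows that $f\in\overline{\mathcal N}$, a contradiction. The required property thus holds densely outside $\overline{\mathcal N}$, and it is open.

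*Condition (G4).* We now have open sets with dense union, on each of which the row is constant. By (2) and compactness, simple, definite and exposed folds persist under small perturbations. Nearby folds on the same sheet have the same properties. Hence (G4) is open, and it remains to produce such folds and adjust their velocities.

Given a fold $z_0$, write $S=\tau(y)+Q(w)$ on a product neighborhood $U$. Fix a bump $\beta$ supported in $U$ and equal to $1$ near $z_0$. Choose a regular value $(y_1,s_1)$ of $f$ very close to $f(z_0)$, and add $(s_1-\tau(y_1))\beta$ to $S$. There is still exactly one critical point in $U$ for each $y$. The one over $y_1$ now has image $(y_1,s_1)$, which is not the image of any critical point outside $U$. It is a simple fold with the original signature.

If $f$ is not onto, touch $f(M)$ from outside with a small coordinate ball. Near a contact point $x_0=f(z_0)$ there are coordinates in which $f=(Y,S)$ and $S\ge0=S(z_0)$. Subtract from $S$ a small bump with a unique, nondegenerate maximum at $z_0$, and perturb $Y$ to have full rank at $z_0$. Then $z_0$ is an exposed fold. In particular, a map that is not onto lies in $\overline{\mathcal D}$ when $q=1$.

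Finally, choose $d$ distinct points $z_i$ on the sheet of folds just obtained. This is possible because $k\ge2$ or $d=1$. Near $\theta_0$, add $\epsilon\sum_i(\theta-\theta_0)_i\beta_i(z)$ to the last coordinate of $g$, where the $\beta_i$ are bumps with $\beta_i(z_j)=I[i=j]$. This leaves $f$ unchanged and adds $\epsilon$ times the identity to the matrix of velocities. That matrix is then invertible for all small $\epsilon\neq0$. ■

The next lemma controls all singularities at once. It uses the integration by parts familiar from Malliavin calculus, with a cutoff near the critical set. Bogachev, Kosov, and Zelenov (2018) use a related argument for total variation.

**Lemma 2** *Assume (G1), let $\theta,\theta'$ be near $\theta_0$, and write $\sigma=\sigma_\theta$. For small $t$, the set $\{\sigma\le t\}$ lies within distance $Ct$ of the critical set of $g_\theta$, and*
$$\nu(\sigma\le t)\le Ct^{q+1}. \tag{4}$$
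*If $a$ is Lipschitz on $M$ and $\mu_\theta$ is the image of $a^2\nu$ under $g_\theta$, then, with $C$ independent of $a$,*
$$h^2(\mu_\theta,\mu_{\theta'})\le C\int\Big\{a^2\min(1,\delta^2\sigma^{-4})+|\nabla a|^2\min(\delta,\delta^2\sigma^{-2})\Big\}\,d\nu . \tag{5}$$
*Consequently the upper bound in (a) holds in rows 1, 2, 4, 6, 8 and 9.*

**Proof.** Define $F$ using $g_\theta$. By (G1), the set $\Lambda=\{(z,\xi):|\xi|=1,\ F=0\}$ is empty or a compact manifold of dimension $k-1$. In the first case $\sigma$ is bounded below. In the second, the implicit function theorem gives
$$\operatorname{dist}((z,\xi),\Lambda)\le C|F(z,\xi)|,\qquad |\xi|=1,$$
uniformly in $\theta$. The critical set is the projection of $\Lambda$, and $\sigma(z)\asymp\min_{|\xi|=1}|F(z,\xi)|$. This proves the first assertion. Covering $\Lambda$ by $Ct^{1-k}$ balls of radius $t$ gives (4).

For (5), subadditivity and a partition of unity by squares of smooth functions reduce the problem to one chart. There we absorb $\sqrt\rho$ into $a$. Put
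$$a_1=a\,\min\{1,(\sigma/\sqrt\delta-1)_+\}.$$
The measure $(a^2-a_1^2)\,dz$ contributes at most twice its mass, hence at most $2\int_{\sigma\le2\sqrt\delta}a^2$.

Let $f_t=g_{\theta+t(\theta'-\theta)}$ for $0\le t\le1$. On the support of $a_1$ we have $\sigma\ge\sqrt\delta$, so the least singular value of $Df_t$ is at least $c\sigma$. Define
$$V_t=(Df_t)^+\,\partial_tf_t,\qquad D^+=D^\top(DD^\top)^{-1}.$$
The identity
$$d(D^+)=-D^+(dD)D^++(I-D^+D)(dD)^\top(DD^\top)^{-1}$$
gives $|\operatorname{div}V_t|\le C\delta/\sigma^2$, and clearly $|V_t|\le C\delta/\sigma$. For a smooth test function $\varphi$,
$$\frac{d}{dt}\int\varphi(f_t)\,a_1^2\,dz=\int\nabla(\varphi\circ f_t)\cdot V_t\,a_1^2\,dz=-\int\varphi(f_t)\,a_1W_t\,dz,$$
where $W_t=2\nabla a_1\cdot V_t+a_1\operatorname{div}V_t$.

Let $m_t$ be the density of the image of $a_1^2\,dz$ under $f_t$. The last display says that $-\partial_tm_t$ is the image density of $a_1W_t\,dz$. Cauchy–Schwarz on the fibers gives $\int(\partial_tm_t)^2/m_t\le\int W_t^2$. Therefore
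$$h^2(m_0,m_1)\le\frac14\int_0^1\!\!\int W_t^2\,dz\,dt .$$
Since $\sigma$ is Lipschitz,
$$|W_t|\le C\delta\big(|\nabla a|\,\sigma^{-1}+|a|\,\sigma^{-2}\big)I[\sigma\ge\sqrt\delta],$$
and (5) follows.

Take $a=1$ and sum (4) over dyadic ranges of $\sigma$. The bound is $O(\delta^{(q+1)/2})$ for $q\le2$ and $O(\delta^2\log(1/\delta))$ for $q=3$. It is $O(\delta^2)$ for $q\ge4$ or when there are no critical points. ■

A positive background calls for an $L^2$ estimate. The oscillatory integral bound behind the next lemma is a standard property of Lagrangian distributions (Hörmander, 1971; Duistermaat, 1974). We include its proof to make the uniformity in $\theta$ visible.

**Lemma 3** *Under (G1), for $\theta,\theta'$ near $\theta_0$, the quantity $\|p_\theta-p_{\theta'}\|_2^2$ is $O(\delta)$ if $q=1$, $O(\delta^2\log(1/\delta))$ if $q=2$, and $O(\delta^2)$ if $q\ge3$.*

**Proof.** By a partition of unity, it suffices to treat the image of $a\,dz$, where $a$ is smooth and supported in a coordinate ball of small radius $\epsilon$. Its Fourier transform is $I_\theta(\xi)=\int e^{i\xi\cdot g_\theta(z)}a(z)\,dz$.

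Let $\chi\ge0$ be a smooth cutoff supported in an annulus and equal to $1$ for $1\le|\xi|\le2$. For $\omega\ge1$,
$$\int|I_\theta(\omega\xi)|^2\chi(\xi)\,d\xi=\iiint e^{i\omega\,w\cdot\eta_w(z,\xi)}a(z+w)a(z)\chi(\xi)\,dz\,d\xi\,dw,$$
where $\eta_w(z,\xi)=\int_0^1Dg_\theta(z+tw)^\top\xi\,dt$ and $|w|\le2\epsilon$.

By (G1), there is $\epsilon_1>0$ such that, for small $\epsilon$, the map $(z,\xi)\mapsto\eta_w$ is a submersion wherever $|\eta_w|\le2\epsilon_1$. Split the integral by a smooth cutoff in $\eta_w$. Where $|\eta_w|\ge\epsilon_1$, the $w$-gradient of $w\cdot\eta_w$ is $\eta_w+O(\epsilon)$, so integration by parts gives rapid decay in $\omega$. In the other piece, integration over the fibers of the submersion leaves
$$\iint e^{i\omega\,w\cdot\eta}H(\eta,w)\,d\eta\,dw$$
with $H$ smooth and compactly supported. The inner integral is $O((1+\omega|w|)^{-m-1})$, so the total is $O(\omega^{-m})$. All of these bounds are uniform in $\theta$.

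Rescaling gives $\int_{\omega\le|\xi|\le2\omega}|I_\theta|^2\le C\omega^{-q}$. Differentiation in $\theta$ produces a factor $\xi$ and an integral of the same kind. Hence
$$\int_{\omega\le|\xi|\le2\omega}|I_\theta-I_{\theta'}|^2\le C\omega^{-q}\min(1,\omega^2\delta^2).$$
The region $|\xi|\le1$ contributes $O(\delta^2)$. Sum over dyadic $\omega$ and apply Plancherel's theorem. ■

In row 3 we must gain a logarithm over both of these estimates. The gain comes from showing that, without definite folds, the density is large near every critical value.

**Lemma 4** *Under (G1) and (G3), the upper bound in (a) holds in row 3.*

**Proof.** We first show that if $x=g_\theta(z)$ is a regular value and $\sigma_\theta(z)$ is small, then
$$p_\theta(x)\ge c\log(1/\sigma_\theta(z)). \tag{6}$$

Work in a fixed finite atlas, and let $\sigma_1\le\sigma_2\le\cdots$ be the singular values of $Dg_\theta(z)$. Put $\sigma_2=1$ if $k=1$. Rotate the target so that $g_\theta=(Y,S)$, where $DY(z)$ has singular values $\sigma_2,\dots,\sigma_k$. Its kernel $N$ is a plane. Define
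$$\Psi(z')=DY(z)^+\big(Y(z')-Y(z)\big)+\operatorname{proj}_N(z'-z).$$
On the ball $B(z,r)$ with $r=c\sigma_2$, we have $\|D\Psi-I\|\le1/2$. So $\Psi$ maps this ball diffeomorphically onto a set containing $B(0,r/2)$, and it maps $B(z,r/4)$ into $B(0,r/2)$. The surface $\{Y=Y(z)\}$ corresponds to $N$.

The component of $g_\theta^{-1}(x)$ through $z$ is a closed curve. If it stayed in $B(z,r/4)$, it would bound a disc in that surface. Since $S$ is constant on the curve, it would have a local extremum inside the disc. That would be a critical point of rank $k-1$ with semidefinite Hessian, contrary to (G3).

The curve therefore contains an arc of length $r/4$ starting at $z$. At arc length $l$, the Lipschitz continuity of singular values gives $J_\theta\le C(\sigma_1+l)\sigma_2$. By (1),
$$p_\theta(x)\ge c\,\sigma_2^{-1}\log(1+c\sigma_2/\sigma_1).$$
The right side decreases in $\sigma_2$, and $\sigma_2\le C$. This proves (6).

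Now put $t=\delta^{1/4}$, and let $E$ be the union of the images of $\{\sigma_\theta\le2t\}$ under $g_\theta$ and $g_{\theta'}$. By (6) and Sard's theorem, $p_\theta+p_{\theta'}\ge c\log(1/\delta)$ almost everywhere on $E$. Lemma 3 gives
$$\int_E(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le\int_E\frac{(p_\theta-p_{\theta'})^2}{p_\theta+p_{\theta'}}\le\frac{C\delta}{\log(1/\delta)} .$$
Outside $E$, neither density changes when $\nu$ is multiplied by $a^2$, where $a=\min\{1,(\sigma_\theta/t-1)_+\}$. By (4) and (5), the integral over the complement of $E$ is $O(\delta^2t^{-2})=O(\delta^{3/2})$. ■

**Lemma 5** *Under (G4), the lower bound in (a) holds in rows 1–6.*

**Proof.** The velocities span $\mathbb R^d$. So for each pair $\theta,\theta'$ near $\theta_0$, one of the $d$ folds satisfies
$$c\delta\le|\tau(\theta',y)-\tau(\theta,y)|\le C\delta \tag{7}$$
for all $y$ in a fixed small ball. We bound the Hellinger integral in $s$ uniformly in such $y$, and then integrate over $y$.

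In rows 4 and 6, formula (3) holds with $b=0$. For $C\delta\le t\le t_0$, with $t_0$ a small constant, (7) gives
$$|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|\ge c\delta\,t^{(q-5)/4}.$$
Squaring and integrating gives order $\delta^{3/2}$ for $q=2$ and $\delta^2\log(1/\delta)$ for $q=3$.

For the other rows, let $m_\theta(s)=\chi(s)p_\theta(y,s)$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ near the fold value. Stationary phase in (2) gives, for large $\omega$,
$$\widehat m_\theta(\omega)=e^{i\omega\tau(\theta,y)}\,\omega^{-(q+1)/2}H(\theta,y,\omega),$$
with $c\le|H|\le C$ and $|\nabla_\theta H|\le C$. The smooth background adds only a rapidly decreasing term, which is included in $H$. By (7),
$$|\widehat m_\theta(\omega)-\widehat m_{\theta'}(\omega)|\ge c\delta\,\omega^{(1-q)/2}\qquad\text{for } C\le\omega\le c/\delta .$$

Convolve both functions with the $N(0,\delta^2)$ density, obtaining $\tilde m_\theta$ and $\tilde m_{\theta'}$. For $q=0,1,2$ respectively, Plancherel's theorem shows that $\|\tilde m_\theta-\tilde m_{\theta'}\|_2^2$ is at least of order $1$, $\delta$ and $\delta^2\log(1/\delta)$. Fourier inversion shows that their suprema are at most of order $\delta^{-1/2}$, $\log(1/\delta)$ and $1$. In row 2, formula (3) improves the supremum bound to $O(1)$. The inequality
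$$h^2(m_\theta,m_{\theta'})\ge\frac{\|\tilde m_\theta-\tilde m_{\theta'}\|_2^2}{4\max(\|\tilde m_\theta\|_\infty,\|\tilde m_{\theta'}\|_\infty)}$$
now gives rows 1, 2, 3 and 5. ■

The last step is the classical one. It needs no Kullback–Leibler condition.

**Lemma 6** *If the model is identifiable and (a) holds on a small closed ball $B_1$, then (b) and (c) hold on the concentric ball $B$ of half the radius.*

**Proof.** Every row has $n\phi(r_n)\asymp1$, and $\phi(R\delta)\ge c\sqrt R\,\phi(\delta)$ for $R\ge1$ and $R\delta\le1/e$. Fix $\theta\in B$ and put $\ell_n(u)=L_n(\theta+r_nu)/L_n(\theta)$. The $L^1$ distance between product measures is at most $2\sqrt n\,h$. So, for parameter points in $B_1$,
$$E_\theta|\ell_n(u)-\ell_n(u')|\le C|u-u'|^{1/4}\qquad\text{when }|u-u'|\le1 . \tag{8}$$

Let $D_n=r_n^{-d}\int_\Theta\pi(\theta')L_n(\theta')/L_n(\theta)\,d\theta'$. Take $u'=0$ in (8), average over $|u|\le\epsilon$, and apply Markov's inequality. This gives
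$$P_\theta(D_n<c\epsilon^d)\le C\epsilon^{1/4}. \tag{9}$$
The part of $D_n$ coming from $|u|\le\epsilon$ has mean at most $C\epsilon^d$. Together with (9) applied at $\sqrt\epsilon$, this proves the second assertion of (b).

We next use the Le Cam–Birgé tests. A law $P$ can be tested against the Hellinger ball of radius $h(P,P')/2$ about $P'$ with both error probabilities at most $\exp\{-nh^2(P,P')/8\}$ (Ghosal and van der Vaart, 2017, Appendix D). By (a), a bounded number of such balls covers each shell
$$\{\theta'\in B_1:\ 2^jRr_n<|\theta'-\theta|\le2^{j+1}Rr_n\}.$$
Each shell can thus be tested with errors at most $C\exp(-c\sqrt{2^jR})$.

By identifiability and compactness, the means of finitely many bounded continuous functions separate $B$ uniformly from $\Theta\setminus B_1$. Hoeffding's inequality gives a test of that region with errors at most $Ce^{-cn}$. Combining the tests with (9),
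$$E_\theta\Pi_n(|\theta'-\theta|>Rr_n)\le C\epsilon^{1/4}+C\epsilon^{-d}\Big\{\sum_{j\ge0}(2^jR)^de^{-c\sqrt{2^jR}}+r_n^{-d}e^{-cn}\Big\}.$$
We may assume that $Rr_n\le\operatorname{diam}\Theta$, so $\sqrt R\le Cn$. Taking $\epsilon=e^{-c'\sqrt R}$ with $c'$ small completes (b).

Integration over $R$ and Jensen's inequality bound the risk of the posterior mean by $Cr_n^2$. For a small fixed $\epsilon$, two points at distance $\epsilon r_n$ have product laws within total variation $1/2$. This gives the minimax lower bound in (c). ■

**Proof of Theorem 1.** Take $\mathcal G$ from Lemma 1. Condition (G2) gives identifiability. It also gives $h(P_\theta,P_{\theta'})\ge c\delta$, which is the lower bound in rows 7–9. Lemma 5 gives the other lower bounds.

Lemmas 2 and 4 give the upper bounds except in rows 5 and 7. In those rows $\mathcal X$ is compact and every point has a non-critical preimage. Hence $p_\theta\ge c$ uniformly near $\theta_0$, and Lemma 3 applies. This proves (a), and Lemma 6 gives (b) and (c).

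If $\mathcal X$ is not compact, $f$ is not onto. It has a critical point, since otherwise its image would be open and closed. The construction of exposed folds in Lemma 1 excludes row 3. ■

## 4 The Limiting Posterior Distribution

In rows 1, 2 and 4, where $r_n=n^{-2/(q+1)}$, the folds determine the limiting posterior as well as its scale.

Let $\Sigma$ be the critical set of $f$, and let $K\subset\Sigma$ be the compact set of points that are not simple folds. The condition $\mathcal H^{k-1}(K)=0$ holds on a countable intersection of open dense sets of maps. Indeed, critical 2-jets that are not folds have codimension at least $q+2$, and pairs of critical points with a common image have expected dimension $k-2$. By multijet transversality, $K$ generically has dimension at most $k-2$.

Let $\Gamma\subset\mathcal X$ be the hypersurface of images of simple definite folds if $q\le1$, and of exposed folds if $q=2$. In (3), take $s$ to be signed distance from $\Gamma$. Write $A(x)$, $b(x)$ and $v(x)$ for the resulting coefficients and velocity at $x\in\Gamma$ and $\theta=\theta_0$.

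For $u\in\mathbb R^d$, let $\mathbb P_u$ be the law of a Poisson process on $\Gamma\times\mathbb R$ with intensity
$$\lambda_u(x,t)=A(x)\big(t-v(x)\cdot u\big)_+^{(q-1)/2}+b(x)I[q=1].$$
Let $\ell(u)$ be the density of the absolutely continuous part of $\mathbb P_u$ with respect to $\mathbb P_0$, viewed as a random function under $\mathbb P_0$.

**Theorem 2** *Let $g\in\mathcal G$ belong to row 1, 2 or 4, and suppose that $\mathcal H^{k-1}(K)=0$. Then $0<\int\ell<\infty$ almost surely. Under $\theta_0$, for every continuous vector-valued $\varphi$ of polynomial growth,*
$$\int\varphi\Big(\frac{\theta-\theta_0}{r_n}\Big)\,\Pi_n(d\theta)\ \xrightarrow{D}\ \frac{\int\varphi(u)\ell(u)\,du}{\int\ell(u)\,du}.$$

**Proof.** Fix points $u_0=0,u_1,\dots,u_N$ and nonnegative weights $\gamma_j$ summing to $1$. Put $p_j=p_{\theta_0+r_nu_j}$ and
$$\Phi(x_0,\dots,x_N)=\sum_j\gamma_jx_j-\prod_jx_j^{\gamma_j}.$$
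This function is homogeneous of degree one, and $0\le\Phi\le C\sum_j(\sqrt{x_j}-\sqrt{x_0})^2$. We claim that
$$n\int_{\mathcal X}\Phi(p_0,\dots,p_N)\ \longrightarrow\ \int_{\Gamma\times\mathbb R}\Phi(\lambda_{u_0},\dots,\lambda_{u_N}). \tag{10}$$
We split the left side by a partition of unity.

*Near $f(K)$.* Consider a piece with compact support in a small neighborhood $O$ of $f(K)$, and put $\Sigma'=\Sigma\cap f^{-1}(\overline O)$. This is a closed subset of a smooth image of a compact $(k-1)$-manifold. For such sets, Minkowski content equals Hausdorff measure (Federer, 1969, Theorem 3.2.39). Its $t$-neighborhood therefore has volume at most $(C\mathcal H^{k-1}(\Sigma')+o(1))\,t^{q+1}$.

Apply Lemma 2 with $a$ supported in $f^{-1}(O)$ and equal to $1$ near the preimage of the piece, with $0\le a\le1$. By (4), the gradient term in (5) is $o(\delta^{(q+1)/2})$. The contribution to (10) is thus at most $C\mathcal H^{k-1}(\Sigma')+o(1)$. As $O$ shrinks, $\Sigma'$ decreases to $K$, so this contribution can be made arbitrarily small.

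*Elsewhere off $\Gamma$.* Pieces away from all critical values contribute $O(nr_n^2)=o(1)$, by (5).

If $q=2$, the density is bounded below near the image of a simple fold that is not exposed. Lemma 3 bounds the contribution there by $O(nr_n^2\log n)=o(1)$.

If $q=1$, formulas (1) and (2) give $p_0\ge c\log(1/\eta)$ within distance $\eta$ of the image of a sheet of indefinite folds. By Lemma 3, this strip contributes $O(1/\log(1/\eta))$. Its complement in the piece contributes $o(1)$, and $\eta$ is arbitrary.

*Near $\Gamma$.* Substitute $s=r_nt$ in (3). By homogeneity, the integrand becomes $\Phi(nr_np_0,\dots,nr_np_N)$, and $nr_np_j\to\lambda_{u_j}$ almost everywhere.

Fix a large $T$. For $|t|\le T$ the integrands are bounded in $L^{3/2}$, and hence uniformly integrable. For $t>T$,
$$|p_j-p_0|\le Cr_ns^{(q-3)/2},\qquad p_0\ge cs^{(q-1)/2},$$
so they are dominated by the integrable function $Ct^{(q-5)/2}$. For $t<-T$ only the smooth background remains, and it contributes $O(nr_n^2)$. Letting $n\to\infty$ and then shrinking $O$ proves (10). The limit is finite by Theorem 1(a).

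The Hellinger transform of the $n$-sample experiment is $(1-\int\Phi(p_0,\dots,p_N))^n$. That of the Poisson experiment is $\exp\{-\int\Phi(\lambda_{u_0},\dots,\lambda_{u_N})\}$. Convergence of Hellinger transforms implies convergence of the finite-dimensional laws of the likelihood ratios (Le Cam, 1986; Strasser, 1985). Thus $\ell_n\to\ell$ in this sense.

By Fatou's lemma, (8) also holds for $\ell$. So $\ell$ has a measurable version, and the argument for (9) shows that its integral over any ball about $0$ is positive. By (8), integrals of $\varphi\ell_n$ and $\varphi\ell$ over a ball are approximated in mean by Riemann sums, uniformly in $n$. Since $\pi$ is continuous, the theorem follows for the posterior conditioned on $|u|\le R'$.

For $R<R'$, this conditioning can only decrease the probability of $|u|>R$. The tail bound in Theorem 1(b) therefore passes to the limit. Letting $R'\to\infty$ gives
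$$E\Big[1-\frac{\int_{|u|\le R}\ell}{\int\ell}\Big]\le Ce^{-c\sqrt R}.$$
Hence $\int\ell<\infty$ almost surely, and the two tail bounds allow the conditioning to be removed. ■

When $q=0$, the difference $\lambda_u-\lambda_0$ is integrable with integral zero. In terms of the Poisson points $(x_i,t_i)$,
$$\ell(u)=\prod_i\Big(1-\frac{v(x_i)\cdot u}{t_i}\Big)_+^{-1/2}.$$
The limiting posterior is then confined to a random intersection of half-spaces, with an inverse square root pole along each face. This is so even when every $P_\theta$ has full support.

## 5 Instances of Uniform Hyper-Efficiency

In location models the conclusions hold across the whole parameter space.

**Corollary 1** *Let $\mathcal X$ be a compact connected Lie group, and consider $X=\mu f(Z)$ with the Haar prior on $\mu$. For an open dense set of $f\in C^\infty(M,\mathcal X)$, the following holds. If $\mu$ is identifiable and $f$ belongs to one of rows 1–6, subject to the proviso of Theorem 1 in row 5, then (b) holds uniformly over the whole group.*

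**Proof.** The arguments for (G1) and (G3), and the constructions of simple and exposed folds, perturb only $f$. The velocity of a fold is now the conormal of its image, translated to the identity. It is nonzero, which gives (G4) when $k=1$.

When $k\ge2$, choose $k$ points on a sheet of suitable folds. Add to $S$ small functions that vanish at these points and have prescribed $y$-gradients there. This tilts the $k$ conormals independently through open sets of directions, so their translates can be made linearly independent.

Lemmas 2–5 give (a) near the identity. The proof of Lemma 6 applies in a chart, and equivariance gives uniformity. ■

On the circle, take $X=\mu+Z+a\sin Z$ with $Z$ uniform. For $0<a<1$ the model is regular. At $a=1$ the density has a pole of order $2/3$, one of the orders simulated by Nordman, Vardeman, and Bingham (2009). For $1<a<3$ there are two simple folds, so (G1) and (G4) hold. The first Fourier coefficient of the noise is the nonzero Bessel value $-J_1(a)$, so $\mu$ is identifiable. The rate is then $n^{-2}$, although the density is bounded away from zero.

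The work of those authors began with the rotation models of Bingham, Vardeman, and Nordman (2009), in which the noise has a uniform axis and a von Mises angle. This is a smooth map $f:S^2\times S^1\to SO(3)$ with $q=0$. It is not generic, because it collapses a whole sphere to the identity.

Its density is proportional to $e^{\kappa\cos r}/(1-\cos r)$, where $r$ is the rotation angle. Thus $\sqrt p\asymp r^{-1}$ and $|\nabla\sqrt p|\le Cr^{-2}$. Splitting the Hellinger integral at $r=2\delta$ gives $h^2\le C\delta$, and the ball $r\le c\delta$ gives $h^2\ge c\delta$. The proof of Lemma 6 then gives the rate $n^{-1}$ seen in their simulations.

Since $S^2\times S^1$ is not a covering space of $SO(3)$, every smooth map between them has a critical point. Moreover, $Ef(Z)$ is an invertible matrix, so nearby maps give identifiable models. By Corollary 1, a generic small perturbation of this model improves its rate from $n^{-1}$ to $n^{-2}$.

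In two situations, non-regularity needs no genericity assumption.

**Proposition 1** *Let $f:M\to\mathcal X$ be any smooth map for which $f(Z)$ has a density $p$.*

*(a) If $\mathcal X=\mathbb R^k$ and $X=\mu+f(Z)$, the likelihood vanishes outside a ball about $\mu$ of radius $O_P(n^{-2/(q+1)})$, uniformly in $\mu$.*

*(b) If $\mathcal X=SO(3)$, $m=3$, and $f$ is not a covering map, the model $X=\mu f(Z)$ has infinite Fisher information, in the sense that $\sqrt p$ is not in the Sobolev space $H^1$.*

**Proof.** For (a), take any direction as the $s$-axis and write $f=(Y,S)$. By Sard's theorem, $Y$ has a regular value in its image. Over a ball $U$ about that value, $Y$ is a trivial fibration with a compact fiber of dimension $q+1$. The function $\tau(y)=\max_wS(y,w)$ is Lipschitz on $U$.

Let $U'$ be a smaller concentric ball. Taylor expansion at a maximizer shows that
$$P\big(Y\in U',\ S>\tau(Y)-\delta\big)\ge c\delta^{(q+1)/2}.$$
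A point in this event leaves $f(M)$ when it is translated by any vector of length at least $C\delta$ in a sufficiently narrow cone about the positive $s$-axis. One such observation therefore excludes all $\mu'$ for which $\mu-\mu'$ is such a vector. Finitely many cones cover all directions. The probability that some $\mu'$ at distance greater than $C\delta$ survives is at most $C\exp(-cn\delta^{(q+1)/2})$.

For (b), the Jacobian determinant $J$ vanishes at some $z_0$. Either $\nabla J(z_0)\ne0$, or $|J(z)|\le C|z-z_0|^2$ nearby. In dimension three, both alternatives give $\int J^{-2}\,d\nu=\infty$. By (1),
$$\int p^3=\int p(f(z))^2\,d\nu\ge c\int J^{-2}\,d\nu=\infty .$$
The Sobolev embedding $H^1\subset L^6$ completes the proof. ■

## 6 Conclusion

Whether hyper-efficiency looks exceptional depends on how models are specified. If one begins with a smooth positive density, regularity has been assumed at the outset. If one begins with a smooth mechanism acting on a closed latent space, regularity is a consequence of having enough latent dimensions or no critical points. For Euclidean data with $q\le3$, and with $k\ge2$ or $d=1$, the hyper-efficient models contain an open dense set.

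The moments in (G2) make a useful contrast. They identify the parameter and yield an estimator with rate $n^{-1/2}$, giving no sign that anything better is possible. The posterior attains the optimal rate in every classified case without being told where the folds are.

Several cases are not settled here. We have not classified onto maps with $q\in\{2,3\}$ and $k\ge q+4$ for which some point has only critical preimages. Scalar data with a vector parameter are excluded, because finitely many folds need not detect every direction. Latent spaces with boundary, and non-compact ones, need additional estimates. Finally, for the rates with a logarithmic factor we have found the exact order but not the limiting posterior.
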